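# Leverage-Constrained Portfolio-Consumption Optimization under Exponential O-U Dynamics: Computational Cost and the Number of Riccati Poles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal investment and consumption with $n$ exponential Ornstein-Uhlenbeck stocks and one bond. Utility is CRRA with exponent $\gamma\in(0,1)$, the discount rate is a convex quadratic function of the log prices, and the portfolio proportions lie in a compact convex set containing zero. Without the constraint, the problem reduces to a matrix Riccati equation. The constraint destroys this reduction, but we show that the Riccati equation still controls the cost of solving the problem.

Fix $\gamma'\in(\gamma,1)$, and let $k$ be the number of poles within the horizon of the Riccati solution for exponent $\gamma'$. Let $N$ bound $n$, $1/\varepsilon$, the horizon, the coefficients and the inverse volatility. A randomized algorithm computes the value and an admissible policy to relative accuracy $\varepsilon$ in $\exp(O((k+1)\log^2N))$ real operations. Thus the exponential cost is in $k$ rather than $n$. It is quasi-polynomial when the stocks are uncorrelated or share one reversion speed.

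Conversely, for rational $\gamma$ and under the randomized exponential time hypothesis, time $2^{o(k)}\exp(\log^{O(1)}N)$ does not suffice. This holds for long-only position limits and constant discounting, even if a policy need only earn a $2^{-o(k)}$ fraction of the optimal utility.

## 1 Introduction

The continuous-time portfolio-consumption problem goes back to Merton [1]. It often remains explicitly solvable under mean reversion. Kim and Omberg [2] treat an Ornstein-Uhlenbeck (O-U) risk premium and find that the value can become infinite at a finite horizon. Benth and Karlsen [3] treat one exponential O-U stock, and Boguslavskaya, Boguslavsky and Muravey [4] treat several correlated spreads. Zhong and Song [5] consider $n$ exponential O-U stocks with consumption and state-dependent discounting. They avoid the curse of dimensionality by reducing the Hamilton-Jacobi-Bellman (HJB) equation to a matrix Riccati equation and two further ODEs.

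The portfolios simulated in [5] are at times highly leveraged, and its authors point out that applications need a leverage constraint. Convex duality characterizes the constrained optimum [6]. However, the variables no longer separate, and one is left with a nonlinear HJB equation in $n$ variables. This paper asks whether the curse of dimensionality then returns, and in which markets.

Existing numerical theory does not answer this question. The method of [7] handles many constrained assets, but its scalability concerns the control rather than the state. Multilevel Picard methods have polynomial cost for certain gradient-dependent equations [8] and fail for some HJB equations [9]. The recent method of [10] covers classes of HJB equations at polynomial cost. Its main theorem keeps the horizon, the size of the solution and the Lipschitz constants fixed as the dimension grows. Here the log-value is unbounded and typically of order $n$, and the horizon and coefficients may grow too.

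In this paper, we count the poles of the *unconstrained* Riccati solution. We assume $0<\gamma<\gamma'<1$, a convex quadratic discount rate, and a compact convex constraint set containing zero. With $k$ poles at exponent $\gamma'$, Theorem 5.3 solves the *constrained* problem in $\exp(O((k+1)\log^2N))$ operations. This includes markets whose unconstrained value is infinite. Corollary 5.4 gives $k=0$ for uncorrelated stocks or equal speeds. It gives $k=O(q\sqrt n)$ for $q$ common risk factors when the loadings, speeds and horizon are bounded. Theorem 6.4 shows, under the randomized exponential time hypothesis, that the exponential dependence on $k$ cannot be removed.

The algorithm has two stages. The first splits the problem into $N^{O(k+1)}$ concave control problems, whose maximum gives the log-value within $O((k+1)\log N)$. The second removes that error by an iteration whose rate depends only on the current error and on $\gamma$, not on the number of assets or trading dates (Lemma 4.4).

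Several ideas come from elsewhere. Koehler, Lee and Risteski [11] isolate a few bad directions of an Ising model by Gaussian weights and a grid, and [12] proves hardness just beyond a spectral threshold for such models. Sinclair and Jerrum [13] upgrade crude approximations to accurate ones for counting problems. In those works the recursion is linear, so the pieces can be added; under a portfolio constraint they cannot. Nested simulation with a depth independent of the number of dates appears in [14] for optimal stopping. Writing power utility as a drift-control problem is classical [15].

Section 2 states the model. Section 3 defines the Riccati index and a Bellman equation on a finite tree, and Section 4 solves that equation. Section 5 verifies the result in the continuous-time market. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Problem formulation

### 2.1 Constraint Equations

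We use the market of [5], without requiring the entries of the volatility matrix to be positive.

**Assumption 2.1.** The filtration is generated by an $n$-dimensional Brownian motion $B$ on $[0,T]$. The bond earns a constant rate $r$, and the stock prices satisfy
$$dP_i=\alpha_i(\mu_i-\ln P_i)P_i\,dt+P_i\,\sigma_i\,dB .$$
Here $\alpha_i>0$, and the matrix $\sigma$ with rows $\sigma_i$ is invertible.

Write $S_i=\ln P_i$ and $\alpha=\operatorname{diag}(\alpha_i)$, and let $\mathbf 1$ be the vector of ones. With amounts $\pi$ in the stocks and consumption rate $C\ge0$, wealth follows
$$dX=(rX-C)\,dt+\pi^\top\big(\alpha(\mu-S)-r\mathbf 1\big)dt+\pi^\top\sigma\,dB,\qquad X(0)=X_0>0 .$$

**Assumption 2.2.** A compact convex set $K\ni0$ is given. A progressively measurable policy $(\pi,C)$ is admissible if $X\ge0$ and $\pi(t)\in X(t)K$ for all $t$.

Gross leverage limits and position limits are of this form, with or without a ban on short sales.

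### 2.2 Optimization Objective

The value $V$ is the supremum over admissible policies of
$$J=\frac1\gamma\,\mathbb E\Big[\int_0^T\psi(t)^{1-\gamma}C(t)^\gamma dt+\psi(T)^{1-\gamma}X(T)^\gamma\Big],\qquad \psi(t)^{1-\gamma}=e^{-\int_0^t(\rho_0+\rho^\top S+S^\top\varrho S)}.$$

**Assumption 2.3.** The exponent satisfies $\gamma\in(0,1)$, and $\varrho$ is positive semidefinite.

These three assumptions hold throughout. Put $x=\sigma^{-1}(S-S(0))$ and $A=\sigma^{-1}\alpha\sigma$. The state and the market price of risk $Y$ satisfy
$$dx=(b_0-Ax)\,dt+dB,\qquad Y(x)=b_1-Ax, \tag{2.1}$$
where $b_1=\sigma^{-1}(\alpha(\mu-S(0))-r\mathbf 1)$ and $b_0=b_1+\sigma^{-1}(r-\tfrac12|\sigma_i|^2)_{i\le n}$.

Let $\xi=\sigma^\top\pi/X$, which lies in $\mathcal K=\sigma^\top K$. Measure wealth and consumption in units of $X_0e^{rt}$, and drop the factor $X_0^\gamma/\gamma$. Then $J=\mathbb E\,\mathcal U$, where
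$$dX=X\xi\cdot(Y\,dt+dB)-C\,dt,\qquad \mathcal U=\int_0^TD\,C^\gamma dt+D(T)X(T)^\gamma,\qquad D(t)=e^{-\int_0^t\beta(x)} .$$
The function $\beta=\rho_0-\gamma r+\rho^\top S+S^\top\varrho S$ has Hessian $H=2\sigma^\top\varrho\sigma\succeq0$ in $x$. We write $X^\xi$ for the wealth generated by $\xi$ without consumption.

**Definition 2.4.** Let $\tau=T/m$ and $t_j=j\tau$. A *step policy* chooses $\kappa_j\in[0,1]$ and $\xi_j\in\mathcal K$ at each date $t_j<T$. It moves the fraction $\kappa_j$ of wealth into the bond and consumes it evenly over the next period. It invests the rest with the constant proportions $\xi_j$.

Step policies are admissible because $K$ is convex and contains $0$. Set $\kappa_m=1$ and $\nu_j=\kappa_j\prod_{i<j}(1-\kappa_i)$. For any $\mathcal K$-valued $\xi$ and any adapted probability weights $\nu_j$, define the *grid utility*
$$\mathcal U^g=\sum_{j=0}^mw_jD(t_j)\big(\nu_jX^\xi(t_j)\big)^\gamma,\qquad w_j=\tau^{1-\gamma}\ (j<m),\quad w_m=1. \tag{2.2}$$

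**Definition 2.5.** For an accuracy $\varepsilon\in(0,\frac12]$, the *size* $N$ is an integer upper bound for
$$n,\ \tfrac1\varepsilon,\ T,\ \tfrac1T,\ |r|,\ \|\alpha\|,\ |\mu|,\ |S(0)|,\ \|\sigma\|,\ \|\sigma^{-1}\|,\ |\rho_0|,\ |\rho|,\ \|\varrho\|,\ \max_{y\in K}|y| .$$
An *operation* is a real arithmetic operation, a comparison, an evaluation of an elementary function, a uniform or normal draw, a symmetric eigendecomposition, or a Euclidean projection onto $\mathcal K$.

Matrix norms are operator norms, except for the nuclear norm $\|\cdot\|_*$. The letter $c$ denotes constants depending only on $\gamma$ and on the exponent $\gamma'$ fixed below. Note that $\|e^{-At}\|\le N^2$ for $t\ge0$.

**Lemma 2.6.** For every policy, $\mathbb E\,\mathcal U^2$ and $\mathbb E(\mathcal U^g)^2$ are at most $e^{N^c}$. Moreover $V\ge e^{-N^c}$.

*Proof.* We have $\int_0^TC/X^\xi\,dt+X(T)/X^\xi(T)=1$. By Hölder's inequality, both utilities are at most $(1+T)\sup D\,\sup(X^\xi)^\gamma$. Convexity of $\beta$ gives $\log D\le N^c(1+\sup|x|)$. Also $X^\xi=\mathcal E(\int\xi\,dB)\exp\int\xi\cdot Y$ with $|\xi|\le N^c$, where $\mathcal E$ is the stochastic exponential. Doob's inequality and the Gaussian tail of $\sup|x|$ give the upper bounds. Holding the bond until $T$ gives $V\ge\mathbb ED(T)\ge e^{-N^c}$ by Jensen's inequality. ∎

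## 3 Riccati Index and Corresponding Bellman Equation

### 3.1 Riccati Equation and Its Index

For an exponent $\gamma'\in(0,1)$, the Riccati equation of [5, Section 3.2] reads
$$-\dot P=\frac{P^2-A^\top P-PA+\gamma'A^\top A}{1-\gamma'}-H,\qquad P(T)=0, \tag{3.1}$$
after the substitution $P=2(1-\gamma')\sigma^\top g\sigma$ for its unknown $g$. Its solution is $P=P_2P_1^{-1}$, where
$$\dot P_1=\frac{P_2-AP_1}{1-\gamma'},\qquad \dot P_2=\frac{A^\top(P_2-\gamma'AP_1)}{1-\gamma'}+HP_1,\qquad P_1(T)=I,\quad P_2(T)=0 .$$
This formula continues $P$ through its blow-up times. We call $t$ a *pole* of multiplicity $\dim\ker P_1(t)$.

**Definition 3.1.** The *Riccati index* $k(\gamma')$ is the largest dimension of a subspace on which the following form is negative definite:
$$I_{\gamma'}(y)=\int_0^T\big(|\dot y+Ay|^2+y^\top Hy-\gamma'|\dot y|^2\big)dt,\qquad y(0)=0,\quad\dot y\in L^2 .$$

The linear system above is the Euler-Lagrange system of $I_{\gamma'}$, with the natural boundary condition at $T$. Morse's focal point theorem (see [17]) gives
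$$k(\gamma')=\sum_{0<t<T}\dim\ker P_1(t).$$
So the index is the number of poles. Our proofs use only Definition 3.1.

Poles do occur when stocks are correlated and their speeds differ, as the explicit solutions in [4, Section 6.1.3] show. The boundedness asserted in [5, Lemma 3.3] therefore requires further conditions.

**Lemma 3.2.** For every symmetric $A_0\succeq0$, we have $k(\gamma')\le2T\|A-A_0\|_*/(1-\gamma')$.

*Proof.* Put $E=A-A_0$. Since $2\int\dot y^\top A_0y=y(T)^\top A_0y(T)\ge0$,
$$I_{\gamma'}(y)\ge(1-\gamma')\|\dot y\|^2+2\langle\dot y,Ey\rangle .$$
The $j$th singular value of integration on $[0,T]$ is at most $T/j$. Hence at most $2T\|E\|_*/(1-\gamma')$ singular values of $\dot y\mapsto Ey$ exceed $(1-\gamma')/2$. The form is nonnegative when $\dot y$ is orthogonal to the corresponding singular vectors. ∎

### 3.2 Bellman Equation

Fix $\gamma'\in(\gamma,1)$, and put $k=k(\gamma')$ and $\gamma_1=(\gamma+\gamma')/2$. Let
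$$R=N^{c_1},\qquad m=R^{20},\qquad\tau=T/m,$$
where the integer $c_1$ is large in terms of $\gamma$ and $\gamma'$. The constants $c$ do not depend on $c_1$, so we may assume $N^c\le R$. The notations $\operatorname{poly}(N)$ and $O(\cdot)$ in operation counts may depend on $c_1$.

Given increments $\omega_0,\omega_1,\dots\in\mathbb R^n$, define states and returns by
$$x_0=0,\qquad x_{j+1}=x_j+\tau(b_0-Ax_j)+\sqrt\tau\,\omega_j,\qquad\Delta_j=\tau Y(x_j)+\sqrt\tau\,\omega_j. \tag{3.2}$$
For $s\le m$ and $a=(a_0,\dots,a_{s-1})$, let $y_0=0$ and $y_{i+1}=(I-\tau A)y_i+\sqrt\tau a_i$. With $A$ and $H$ acting blockwise, set
$$\mathcal Ya=(\sqrt\tau\,y_i)_{i<s},\qquad\mathcal T=I-A\mathcal Y .$$

**Lemma 3.3.** For each $s\le m$ there is a matrix $\Gamma_s$ with $k_s\le\min(k,N^c)$ rows such that
$$\mathcal M:=I+\mathcal Y^\top H\mathcal Y+\Gamma_s^\top\Gamma_s\succeq\gamma_1\mathcal T^\top\mathcal T. \tag{3.3}$$
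Its block columns $\Gamma_{s,i}$, $i<s$, have norm at most $N^c\sqrt\tau$. It is computable in $\operatorname{poly}(N)$ operations.

*Proof.* Let $\mathcal I=I+\mathcal Y^\top H\mathcal Y-\gamma_1\mathcal T^\top\mathcal T$. Let $k_s$ be its number of negative eigenvalues, and write its negative part as $\Gamma_s^\top\Gamma_s$. This gives (3.3).

Interpolate the $y_i$ linearly on $[0,t_s]$. Then $\|\dot y\|=|\mathcal Ta|$, and $y$ is within $\tau\|\dot y\|$ in $L^2$ of its piecewise constant version. Translate $y$ to $[T-t_s,T]$ and extend it by zero to the left. We obtain
$$a^\top\mathcal Ia\ge I_{\gamma'}(y)+(\gamma'-\gamma_1-N^c\tau)\|\dot y\|^2\ge I_{\gamma'}(y).$$
Hence $k_s\le k$.

Each block of $\mathcal Y$ has norm at most $N^2\tau$. So $\mathcal B=\mathcal I-(1-\gamma_1)I$ has block columns of norm at most $N^c\sqrt\tau$. The spectral theorem gives $\Gamma_s^\top\Gamma_s\preceq\mathcal B^2/(1-\gamma_1)$ and $k_s\le\operatorname{tr}\mathcal B^2/(1-\gamma_1)^2$. The remaining bounds follow. ∎

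Put $\zeta^s_j=\sum_{i<j}\Gamma_{s,i}\omega_i$ for $j\le s$, and $k_*=\max_sk_s$.

We now build the tree. For a standard normal vector $G$, let $[G]=0$ if $|G|>R$. Otherwise round each coordinate toward zero to a multiple of $m^{-3}$. The law $p$ of $[G]$ is symmetric and finitely supported, and $\mathbb E|[G]-G|^2\le\tau^2$.

A word $\omega=(\omega_0,\dots,\omega_{j-1})$ is *interior* if $j<m$, $|x_j|\le R$, and $|\zeta_j^s|\le R$ for all $s\ge j$. The tree starts at the empty word. An interior node has a child $(\omega,\omega_j)$ for each $\omega_j$ in the support of $p$, and one extra child $\dagger$ representing consumption. All other nodes are leaves. The logarithm of the number of nodes is $\operatorname{poly}(N)$. At interior nodes, $|\xi\cdot\Delta_j|\le\frac12$ for all $\xi\in\mathcal K$.

For a function $f$ on the tree, define at interior nodes
$$e^{\Psi f(\omega)}=e^{-\tau\beta(x_j)}\max_{\xi\in\mathcal K}\mathbb E_p\big[(1+\xi\cdot\Delta_j)^\gamma e^{f(\omega,\omega_j)}\big],$$
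$$e^{\Phi f(\omega)}=\max_{0\le\kappa\le1}\big\{\tau^{1-\gamma}\kappa^\gamma e^{f(\dagger)}+(1-\kappa)^\gamma e^{\Psi f(\omega)}\big\}.$$
Both operators are monotone and commute with adding constants. If $f(\dagger)=0$, then
$$e^{\Phi f}=\big(\tau+e^{\Psi f/(1-\gamma)}\big)^{1-\gamma},\qquad\max(\tau^{1-\gamma},e^{\Psi f})\le e^{\Phi f}\le1+e^{\Psi f}. \tag{3.4}$$

The Bellman equation is $u=\Phi u$, with $u=0$ at the leaves $\dagger$ and at depth $m$. The remaining leaves are *exit leaves*. Their values are assigned in (4.4) and are at most $N^cR$. A *subsolution* is a function $f$ with $f=u$ on the leaves and $f\le\Phi f$ elsewhere. By backward induction, every subsolution satisfies $f\le u$.

## 4 Numerical Methods for Solving the Bellman Equation

In this section, we construct a crude subsolution and then improve it.

### 4.1 Concave Subproblems

Let $h(y)=\max_{\xi\in\mathcal K}(\xi\cdot y-\frac12|\xi|^2)$. Its gradient is the projection onto $\mathcal K$. For $j\le s\le m$ and $z\in\mathbb Z^{k_s}\cap[-2R,2R]^{k_s}$, define
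$$U_j^{s,z}(x,\zeta)=\sup_a\mathbb E\Big[\sum_{i=j}^{s-1}\Big(\tau\gamma\,h\big(Y(x_i)+\tfrac{a_i}{\sqrt\tau}\big)-\tau\beta(x_i)-\tfrac12|a_i|^2\Big)-\tfrac12|\zeta_s^s-z|^2\Big]. \tag{4.1}$$
Here $(x_j,\zeta_j^s)=(x,\zeta)$ and $\omega_i=a_i+G_i$, with independent standard normal vectors $G_i$. The control is square integrable and predictable, meaning that $a_i$ depends only on $G_j,\dots,G_{i-1}$. At a node of depth $j$, we evaluate $U_j^{s,z}$ at that node's state.

Problem (4.1) describes an investor who consumes only at $t_s$ and cares mainly about paths with $\zeta_s^s$ near $z$.

**Lemma 4.1.** We have $U_j^{s,z}\le N^c(1+|x|)$. Its gradient is $N^c$-Lipschitz and has norm at most $N^c(1+|x|+|\zeta-z|)$. For $L\ge1$, its value at any node can be estimated within $1/m$ in $L\,N^{O(\log N)}$ operations, with failure probability at most $e^{-L}$.

*Proof.* The objective is at most $N^c(1+|x|+\|a\|_{L^2})-\frac12\|a\|_{L^2}^2$, which proves the first claim.

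Restrict the matrices in (3.3) to the blocks $j,\dots,s-1$. Up to a term independent of $a$, the objective is
$$\mathbb E\big[\gamma\tilde h(\mathcal Ta+y)-\tfrac12a^\top\mathcal Ma+a\cdot y'\big],\qquad\tilde h(w)=\sum_i\tau h(w_i/\sqrt\tau).$$
The vectors $y,y'$ are affine in $(x,\zeta,G)$. The gradient $\nabla\tilde h$ is $1$-Lipschitz and bounded by $N^c$. By (3.3),
$$\mathcal M-\gamma\mathcal T^\top\mathcal T\succeq(1-\gamma/\gamma_1)\mathcal M\succeq(1-\gamma/\gamma_1)I,$$
so the objective is strongly concave in $a$. The gradient of the full objective in $(a,x,\zeta)$ is $N^c$-Lipschitz, and has norm at most $N^c$ at $(0,0,z)$. Hence the maximizer is $N^c$-Lipschitz in $(x,\zeta)$. The envelope theorem gives the gradient bounds.

Factor $\mathcal M=\mathcal L^\top\mathcal L$ with $\mathcal L$ lower triangular. Then $b=\mathcal La$ is predictable exactly when $a$ is. With $\mathcal S=\mathcal T\mathcal L^{-1}$, the optimal $b^*$ solves
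$$b_i=\mathbb E\big[\Xi_i(b,G)\mid G_j,\dots,G_{i-1}\big],\qquad\Xi(b,G)=\gamma\mathcal S^\top\nabla\tilde h(\mathcal Sb+y)+\mathcal L^{-\top}y'. \tag{4.2}$$
By (3.3), $\Xi$ is $(\gamma/\gamma_1)$-Lipschitz in $b$.

Set $b^{(0)}=0$. To compute $b_i^{(l+1)}$ from a given history, draw $Q$ independent continuations $G'$ of that history. Compute $b^{(l)}(G')$ recursively with fresh randomness, and average $\Xi_i(b^{(l)}(G'),G')$. Conditional Jensen's inequality bounds the bias, and boundedness of $\nabla\tilde h$ bounds the variance. Summing over $i$ gives
$$\|b^{(l+1)}-b^*\|_{L^2}\le\frac\gamma{\gamma_1}\|b^{(l)}-b^*\|_{L^2}+\frac{\operatorname{poly}(N)}{\sqrt Q}.$$
Any inverse polynomial accuracy is reached with $Q=\operatorname{poly}(N)$ and $l=O(\log N)$, at cost $N^{O(\log N)}$.

The realized objectives at $b^{(l)}$ and $b^*$ differ by at most $\operatorname{poly}(N)\|b^{(l)}-b^*\|_{L^2}$ in $L^1$. The one at $b^*$ has polynomial variance, since by (4.2) $b^*$ is a bounded vector plus a Gaussian one. A sample average is therefore accurate with probability $3/4$. Take the median of $O(L)$ such averages. ∎

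**Lemma 4.2.** At every interior node of depth $j<s$, we have $|\Psi U_{j+1}^{s,z}-U_j^{s,z}|\le1/m$.

*Proof.* Let $F(g)$ be the value of $U_{j+1}^{s,z}$ after the increment $\omega_j=g$. Lemmas 3.3 and 4.1 give
$$F(g)=F(0)+\sqrt\tau\,y\cdot g+F_2(g),\qquad|y|\le N^cR,\qquad F_2(0)=0,\quad|\nabla F_2(g)|\le N^c\tau|g| .$$
We show that both quantities lie within $N^cR^6\tau^{3/2}\le1/(2m)$ of
$$\mathbb EF(G)-\tau\beta(x_j)+\tau\max_{\xi\in\mathcal K}\Big\{\gamma\xi\cdot Y(x_j)-\frac\gamma2|\xi|^2+\frac12|y+\gamma\xi|^2\Big\}. \tag{4.3}$$

For $U_j^{s,z}$, apply one step of dynamic programming in (4.1) with $a_j=\sqrt\tau v$. We have
$$\big|\mathbb EF(G+\sqrt\tau v)-\mathbb EF(G)-\tau y\cdot v\big|\le N^c\tau^{3/2}(1+|v|^2).$$
The quadratic cost confines the maximization to $|v|\le N^cR$. Write $h$ as a maximum over $\xi$ and maximize first over $v$. The leading terms are maximized at $v=y+\gamma\xi$, which gives (4.3).

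For $\Psi U_{j+1}^{s,z}$, expand $\gamma\log(1+\xi\cdot\Delta_j)+F(\omega_j)-F(0)$. Up to the allowed error, it equals
$$\sqrt\tau\,(y+\gamma\xi)\cdot\omega_j+F_2(\omega_j)+\tau\gamma\xi\cdot Y(x_j)-\frac{\tau\gamma}2(\xi\cdot\omega_j)^2 .$$
This is bounded by $N^cR^2\sqrt\tau$. Expand $\log\mathbb E_p\exp$ to second order, using the symmetry of $p$ and $\mathbb E|[G]-G|^2\le\tau^2$. The error is uniform in $\xi$, so we obtain (4.3) again. ∎

### 4.2 An Initial Subsolution

Fix the random draws of Lemma 4.1 in advance, and call the resulting estimates $\hat U$. By a union bound, a polynomial $L$ makes all of them accurate with probability at least $1-\varepsilon/2$. We work on this event. At words of depth $j<m$, set
$$f_0=(1-\gamma)\log\tau+\max_{s\ge j,\,z}\hat U_j^{s,z}-\frac{3(m-j)}m. \tag{4.4}$$
Set $f_0=0$ at $\dagger$ and at depth $m$. Assign $u=f_0$ at the exit leaves.

**Lemma 4.3.** The function $f_0$ is a subsolution, and $u-f_0=O((k_*+1)\log N)$ uniformly on the tree. It varies by at most $1$ among the children $(\omega,\omega_j)$ of a node. One evaluation costs $N^{O(k_*+\log N)}$ operations.

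*Proof.* If the maximum in (4.4) is attained at $s=j$, then $f_0\le(1-\gamma)\log\tau\le\Phi f_0$. If it is attained at $s>j$, then $f_0\le\Psi f_0\le\Phi f_0$ by Lemma 4.2. The allowance $3/m$ covers that lemma's error and two estimation errors. At depth $m$ formula (4.4) would be negative, so using $0$ there preserves the inequality.

For the upper bound, define $\bar u(\dagger)=0$ and
$$e^{\bar u}=e^{k_*/8+(m-j)/m}\sum_{s\ge j,\,z}e^{U_j^{s,z}} .$$
Every node has $|\zeta_j^j|\le R+1$, so some $z$ lies within $\sqrt{k_*}/2$ of $\zeta_j^j$. The terms with $s=j$ therefore contribute at least $1$. The map $e^f\mapsto e^{\Psi f}$ is subadditive, being a maximum of linear maps. By Lemma 4.2, the terms with $s>j$ contribute at least $e^{\Psi\bar u}$. Thus (3.4) gives $\bar u\ge\Phi\bar u$. Since $\bar u\ge u$ on the leaves, $\bar u\ge u$ everywhere.

There are at most $(m+1)(4R+1)^{k_*}$ pairs $(s,z)$. This bounds both $\bar u-f_0$ and the cost. By Lemma 4.1, the variation among children is at most $N^cR^2\sqrt\tau+2/m$. ∎

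### 4.3 Improvement of a Subsolution

At an interior node, write $e^{\Phi f}=\max_\chi\sum_{\omega'}w(\omega')\chi(\omega')^\gamma e^{f(\omega')}$, summing over all children. The weights $w$ are $\tau^{1-\gamma}$ at $\dagger$ and $e^{-\tau\beta(x_j)}p(\omega_j)$ elsewhere. The payoff vector
$$\chi=\big(\kappa,\ (1-\kappa)(1+\xi\cdot\Delta_j)\big)$$
ranges over a convex set, and the maximizer $\chi_f$ is strictly positive. Define transition probabilities
$$Q_f(\omega'\mid\omega)=w(\omega')\chi_f(\omega')^\gamma e^{f(\omega')-\Phi f(\omega)},$$
and let $E_f$ denote one-step expectation under $Q_f$.

For a subsolution $f$, put
$$q=e^{-(\Phi f-f)/(1-\gamma)}\in(0,1],\qquad\phi=q\,E_f\phi,\qquad f^+=f+(1-\gamma)(1-\phi), \tag{4.5}$$
with $\phi=1$ on the leaves. Thus $\phi$ is the expected product of $q$ along a $Q_f$-path.

**Lemma 4.4.** The function $f^+$ is a subsolution, and $0\le f^+-f\le1-\gamma$. If $u-f\le(1-\gamma)\lambda$ everywhere, then
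$$u-f^+\le(1-\gamma)\Big(\lambda-\tfrac12(1-e^{-\lambda})\Big).$$

*Proof.* Optimality of $\chi_f$ over a convex set gives $E_f[\chi/\chi_f]\le1$ for every feasible $\chi$. For any function $g$,
$$e^{\Phi(f+g)-\Phi f}=\max_\chi E_f\big[(\chi/\chi_f)^\gamma e^g\big].$$
Jensen's inequality at $\chi=\chi_f$ and Hölder's inequality yield
$$E_fg\le\Phi(f+g)-\Phi f\le(1-\gamma)\log E_fe^{g/(1-\gamma)}. \tag{4.6}$$

We have $0\le\phi\le1$ and $E_f\phi-\phi=(1-q)E_f\phi\le-\log q$. The left inequality in (4.6) then gives
$$\Phi f^+\ge f+(1-\gamma)(-\log q+1-E_f\phi)\ge f^+ .$$

Next let $v=(u-f)/(1-\gamma)\in[0,\lambda]$ and $y=e^{v-\lambda}\in(0,1]$. Since $u=\Phi u$, the right inequality in (4.6) gives $E_fy\ge qy$. We claim that
$$1-\phi\ge\tfrac12(y-e^{-\lambda}).$$
Both sides vanish on the leaves. If the claim holds at the children of a node, then at that node
$$1-\phi=1-q+qE_f(1-\phi)\ge1-q+\tfrac12(q^2y-e^{-\lambda})\ge\tfrac12(y-e^{-\lambda}),$$
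because $1-q\ge\frac12(1-q^2)y$. This proves the claim. Consequently
$$\frac{u-f^+}{1-\gamma}\le v-\tfrac12(e^{v-\lambda}-e^{-\lambda}),$$
and the right side is increasing in $v\le\lambda$. ∎

**Theorem 4.5.** With probability at least $1-\varepsilon$, a randomized procedure defines a subsolution $f$ with $u-f\le\varepsilon$. It also defines, at each interior node, a decision $(\kappa,\xi)$ that attains $\Phi f$ within $\varepsilon/m$. Evaluating either at one node costs $N^{O((k+1)\log N)}$ operations.

*Proof.* We first treat convergence. Let $\varepsilon_1=(1-\gamma)\varepsilon/(24m)$. Given a subsolution $f_i$, suppose $\hat f$ is within $\varepsilon_1$ of $f_i^+$ at all interior nodes. Set $f_{i+1}=\hat f-2(m-j)\varepsilon_1$ at interior nodes of depth $j$, and $f_{i+1}=u$ on the leaves.

At the children of such a node, $f_{i+1}\ge f_i^+-(2(m-j)-1)\varepsilon_1$. Hence
$$\Phi f_{i+1}\ge f_i^+-(2(m-j)-1)\varepsilon_1\ge f_{i+1}.$$
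So $f_{i+1}$ is an exact subsolution, and $|f_{i+1}-f_i|\le1$. By Lemma 4.4, $\lambda_i=\max(u-f_i)/(1-\gamma)$ satisfies
$$\lambda_{i+1}\le\lambda_i-\tfrac14\min(\lambda_i,1)+\varepsilon/8 .$$
By Lemma 4.3, $\lambda_i\le\varepsilon$ after $i_*=O((k_*+1)\log N)$ levels. In particular $i_*\le\operatorname{poly}(N)$.

We now compute $\hat f$. At an interior node, let $p_i\propto p\,e^{f_i}$ on the children other than $\dagger$. Let $f_{-1}$ be constant on these children, equal to the value of $f_0$ at one of them.

1. To sample $p_i$, sample $p_{i-1}$ and accept with probability $e^{f_i-f_{i-1}-1}\ge e^{-2}$.
2. Estimate $\log\mathbb E_pe^{f_i}=f_{-1}+\sum_{l=0}^i\log\mathbb E_{p_{l-1}}e^{f_l-f_{l-1}}$ by sample means of bounded variables.
3. Maximize the concave function $\xi\mapsto\mathbb E_{p_i}(1+\xi\cdot\Delta_j)^\gamma$ by projected stochastic gradient ascent [18]. With step 2 and (3.4), this gives $\Phi f_i$, $q$ and the optimal $\kappa$.
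4. To sample $Q_{f_i}$, move to $\dagger$ with probability $\kappa$. Otherwise sample $p_i$ until acceptance, with acceptance probability $\frac12(1+\xi\cdot\Delta_j)^\gamma$.
5. Estimate $\phi$ by averaging the product of $q$ over simulated paths.

The function $y^\gamma$ is strongly concave on $[\frac12,\frac32]$. An optimization error $\varepsilon_2$ in step 3 therefore changes the law in step 4 by $O(\sqrt{\varepsilon_2})$ in total variation. Paths have at most $m$ steps, and the products lie in $[0,1]$. By the Hoeffding and Azuma inequalities, polynomially many samples give any inverse polynomial accuracy, with failure probability $e^{-\operatorname{poly}(N)}$ for any prescribed polynomial. Cutting the rejection loops after polynomially many trials adds an error of the same order, because $i_*\le\operatorname{poly}(N)$.

Fix the random draws of each level in advance, independently across levels. Each $f_i$ is then a fixed function on the tree, which later levels evaluate exactly. A union bound over nodes and levels shows that all estimates succeed with probability at least $1-\varepsilon$.

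Each level makes $\operatorname{poly}(N)$ calls to lower levels, with the same polynomial at every level. The cost is thus $N^{O(i_*)}$ times that of $f_0$. Step 3 at the last level supplies the decisions. ∎

## 5 Verification theorem

In this section, we return to the continuous-time market. Two lemmas compare it with the tree.

Let $G_j$ be the standardized innovation of $x(t_{j+1})$ given $x(t_j)$. It is computable from the observed prices, standard normal, and independent of the past. The letters $\omega_j=[G_j]$ trace a path in the tree.

Define the *tree utility* $\mathcal U^t$ of a step policy by changing (2.2) as follows. Replace $X^\xi(t_j)$ by $\prod_{i<j}(1+\xi_i\cdot\Delta_i)$, and $D(t_j)$ by $\exp(-\tau\sum_{i<j}\beta(x_i))$. At an exit leaf, replace the remaining terms by $e^u$ times the discounted $\gamma$th power of the remaining wealth. Backward induction gives
$$\mathbb E\,\mathcal U^t\le e^{u(\emptyset)}. \tag{5.1}$$
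This bound and the next lemma hold in any filtration for which $B$ is a Brownian motion.

**Lemma 5.1.** For a step policy, any two numbers $J_1,J_2$ among $\mathbb E\,\mathcal U$, $\mathbb E\,\mathcal U^g$ and $\mathbb E\,\mathcal U^t$ satisfy $J_1\le e^\varepsilon J_2+e^{-R}$.

*Proof.* Write $\delta B_j=B(t_{j+1})-B(t_j)$. Consider the event on which the following hold:

- the oscillation of $B$ on every period is at most $R\sqrt\tau/2$;
- $\sup|x|\le R$, and no exit leaf is reached;
- all partial sums of $(\xi_j\cdot\delta B_j)^2-\tau|\xi_j|^2$ are at most $\tau^{1/4}$ in absolute value.

By Gaussian tail bounds, Lemma 3.3 and Bernstein's martingale inequality, its complement has probability at most $e^{-R^2/N^c}$.

On this event, $|\sqrt\tau\omega_j-\delta B_j|\le N^cR\tau^{3/2}$. Since $\|(I-\tau A)^j\|\le N^2$, we get $|x(t)-x_j|\le N^cR\sqrt\tau$ on $[t_j,t_{j+1}]$. Expand $\log(1+\xi_j\cdot\Delta_j)$ to second order. Corresponding terms of the three utilities then differ by a factor of at most $\exp(N^cR^3\sqrt\tau+\tau^{1/4})\le e^\varepsilon$.

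At interior nodes, $\mathbb E_p(1+\xi\cdot\Delta_j)^2\le1+N^cR\tau$ and $-\beta\le N^cR$. Exit values are at most $N^cR$. With Lemma 2.6, all three utilities have second moment at most $e^{N^cR}$. By the Cauchy-Schwarz inequality, the complementary event contributes at most $e^{-R}$. ∎

**Lemma 5.2.** We have $\log V\le u(\emptyset)+c\varepsilon$.

*Proof.* Take an admissible policy with $J\ge e^{-\varepsilon}V$.

First we move consumption to the grid. Keep each period's consumption in the bond until the end of that period. This multiplies the proportions by a factor in $[0,1]$, so they remain in $\mathcal K$. On each period, $\int C^\gamma\le\tau^{1-\gamma}(\int C)^\gamma$. Merging the last period with terminal wealth costs a factor $(1+\tau)^{1-\gamma}$. The variation of $D$ within a period is negligible, as in Lemma 5.1.

We obtain $\xi$ and adapted weights $\nu_1,\dots,\nu_m$ with $\mathcal J:=\mathbb E\,\mathcal U^g\ge e^{-c\varepsilon}V$. Mixing in a small uniform weight, we may assume every $\nu_j>0$. Let $\mathcal U_j$ be the $j$th term of (2.2).

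Next we change measure. On $[t_{j-1},t_j]$, write the positive martingale $\mathcal N^j_t=\mathbb E[\sum_{i\ge j}\mathcal U_i\mid\mathcal F_t]$ as $d\mathcal N^j=\mathcal N^jv\cdot dB$. Put
$$\kappa_j'=\mathcal U_j/\mathcal N^j_{t_j},\qquad\nu_j'=\kappa_j'\prod_{i<j}(1-\kappa_i'),\qquad L=\mathcal E\Big(\int v\,dB\Big).$$
Then $L$ is a martingale, and telescoping gives $\mathcal U_j=\mathcal J\,L_{t_j}\nu_j'$.

Under $\mathbb Q=L_T\mathbb P$, the process $W=B-\int v$ is a Brownian motion. Use an independent uniform variable to draw an index $\iota$ with conditional probabilities $\nu_j'$, so that $t_\iota$ is a stopping time. Let $\|v\|^2=\int_0^{t_\iota}|v|^2$. The entropy identity of [16], Jensen's inequality and Lemma 2.6 give
$$\tfrac12\mathbb E^{\mathbb Q}\|v\|^2=\mathbb E^{\mathbb Q}\log L_{t_\iota}\le\log\frac{\mathbb E\sum_j\mathcal U_j^2}{\mathcal J^2}+\log m\le N^c+\log m .$$
Taking the logarithm of $\mathcal U_\iota=\mathcal JL_{t_\iota}\nu_\iota'$ and then expectations,
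$$\log\mathcal J=\mathbb E^{\mathbb Q}\Big[\int_0^{t_\iota}\big(\gamma\xi\cdot Y(x)-\beta(x)-\Omega(\xi,v)\big)dt+\log\frac{w_\iota\nu_\iota^\gamma}{\nu_\iota'}\Big]. \tag{5.2}$$
Here $\Omega(\xi,v)=\frac12|v-\gamma\xi|^2+\frac12\gamma(1-\gamma)|\xi|^2$ is convex and nonnegative.

Finally we average and delay the controls. On each period, let $(\bar\xi,\bar v)$ be the average of $(\xi,v)$ over the preceding period, with value zero on the first. Let $\bar x$ solve (2.1) with $\bar B=W+\int\bar v$ in place of $B$. Since $\bar v$ is piecewise constant, $\bar{\mathbb P}=\mathcal E(-\int\bar v\,dW)_T\,\mathbb Q$ is a probability under which $\bar B$ is a Brownian motion.

In this market, $(\kappa',\bar\xi)$ is a step policy. By Jensen's inequality, the logarithm of its expected grid utility is at least the right side of (5.2) with $(\xi,v,x,\nu)$ replaced by $(\bar\xi,\bar v,\bar x,\nu')$.

This replacement does not increase $\int\Omega$, by convexity. It does not decrease the last term, since $\mathbb E^{\mathbb Q}\log(\nu_\iota/\nu_\iota')\le0$. On $[0,t_\iota]$ we have $|B-\bar B|\le\sqrt{2\tau}\|v\|$, and hence
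$$|x-\bar x|\le N^c\sqrt\tau\|v\|,\qquad|x|+|\bar x|\le N^c(1+\|v\|+\sup|W|).$$
Delaying $\xi$ changes $\int\xi\cdot Y$ by at most $N^c\tau$ times the sum of the oscillations of $x$ over pairs of consecutive periods, plus $N^c\tau(1+\sup|x|)$. The remaining terms of (5.2) therefore change by at most $N^c\sqrt\tau(1+\mathbb E^{\mathbb Q}\|v\|^2)\le\varepsilon$.

Now apply Lemma 5.1 and (5.1). The additive error $e^{-R}$ is negligible because $V\ge e^{-N^c}$. ∎

**Theorem 5.3.** Let $0<\gamma<\gamma'<1$. There are a constant $c_*=c_*(\gamma,\gamma')$ and a randomized algorithm with the following property. Take any problem satisfying Assumptions 2.1–2.3, with accuracy $\varepsilon$, size $N$ and index $k=k(\gamma')$. With probability at least $1-\varepsilon$, the algorithm produces a number $\hat V$ and a step policy, with $\operatorname{poly}(N)$ dates and expected utility $J$, such that
$$|\hat V/V-1|\le\varepsilon,\qquad J\ge(1-\varepsilon)V .$$
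Computing $\hat V$ and all decisions along any price path takes at most
$$\exp\big(c_*(k+1)\log^2N\big)$$
operations.

*Proof.* Take $f$ and the decisions from Theorem 4.5, and put $\hat V=e^{f(\emptyset)}$. After an exit leaf, hold the bond. Since $f\le\Phi f$, backward induction gives $\mathbb E\,\mathcal U^t\ge e^{f(\emptyset)-\varepsilon}$. Lemmas 5.1, 5.2 and 2.6 now give
$$\log V-c\varepsilon\le f(\emptyset)\le\log J+c\varepsilon\le\log V+c\varepsilon .$$
Replace $\varepsilon$ by a small constant multiple of it. ∎

**Corollary 5.4.** Suppose $\sigma\sigma^\top=\Sigma_0+\Sigma_1\Sigma_1^\top$, where $\Sigma_0$ is diagonal and positive definite. Then
$$k\le\frac{2T(\max_i\alpha_i-\min_i\alpha_i)}{1-\gamma'}\,\big\|\Sigma_0^{-1/2}\Sigma_1\big\|_* .$$
In particular:

(a) If the stocks are uncorrelated or have equal speeds, the cost in Theorem 5.3 is $N^{O(\log N)}$.

(b) Suppose $\Sigma_1$ has $q\ge1$ columns, the entries of $\Sigma_0^{-1/2}\Sigma_1$ are bounded, $T\|\alpha\|$ is bounded, and $N=n^{O(1)}$. Then the cost is $\exp(O(q\sqrt n\log^2n))$.

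*Proof.* Multiplying $\sigma$ on the right by an orthogonal matrix does not change the index. So we may take $\sigma=\Sigma_0^{1/2}(I+E)$, where $E\succeq0$ and $\|E\|_*\le\|\Sigma_0^{-1/2}\Sigma_1\|_*$. Then
$$A-\alpha=(I+E)^{-1}(\alpha E-E\alpha).$$
Subtract the midpoint of the speeds from $\alpha$ inside the commutator, and apply Lemma 3.2 with $A_0=\alpha$. In (b), the nuclear norm is $O(q\sqrt n)$. ∎

Even in case (a), the problem need not split into one-asset problems, since $K$ and $\varrho$ may couple all the stocks.

## 6 Lower Bound

In this section, $\gamma$ is rational and running time refers to probabilistic Turing machines. The *randomized exponential time hypothesis* says that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $d$ variables in time $2^{c_0d}$. By [20], it implies the analogous statement for maximum independent sets in graphs on $d$ vertices.

### 6.1 Construction of the Market

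Take a graph on $d$ vertices with independence number $a^*$, and let $\Theta$ be the identity minus its adjacency matrix. All terms $o(1)$ refer to $d\to\infty$ and are uniform over graphs and policies.

From any $z\in[0,1]^d$, we can find in polynomial time an independent set of size at least $z^\top\Theta z$. Indeed, the form is convex in each coordinate, so we can round to a $0$–$1$ vector without decreasing it. Deleting a selected vertex that has a selected neighbor then increases it. In particular, $\max_{[0,1]^d}z^\top\Theta z=a^*$.

Let $\theta=1.5707\ldots$ be the first positive zero of the cosine, and put
$$\eta=d^{-8},\qquad\ell=d^{10},\qquad\delta=d^{-50},\qquad M=m_0\big(I+\tfrac\eta2\Theta\big).$$
Here $m_0$ is a rational number within $\eta^2$ of $\theta(1-\gamma)/\sqrt\gamma$. Take $n=2d$, $T=1$ and
$$\alpha=\begin{pmatrix}\delta I&0\\0&2\delta I\end{pmatrix},\qquad\sigma=\delta^2\begin{pmatrix}M&0\\-M&\delta I\end{pmatrix},\qquad K=[0,2\ell\delta^{-3}]^d\times[0,\ell\delta^{-3}]^d .$$
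Finally, set $r=\delta^4$, $\mu_i=r/\alpha_i$, $S(0)=0$, $\rho_0=\gamma r$, $\rho=0$ and $\varrho=0$. Then
$$A=\begin{pmatrix}\delta I&0\\-M&2\delta I\end{pmatrix},\qquad b_1=0,\qquad|b_0|\le c\delta\sqrt d,\qquad\beta=0 .$$
In particular, $\mathcal U=\mathcal U^g$ for step policies with any number of dates.

Every $\xi=(\xi^1,\xi^2)\in\mathcal K$ has $\xi^2\in[0,\ell]^d$. Conversely, $(M\vartheta,\xi^2)\in\mathcal K$ whenever $\vartheta\in[0,\ell/\delta]^d$ and $\xi^2\in[0,\ell]^d$.

Prices and wealth are functionals of the return process $Z=x-b_0t$. Let $\mathbb P^\circ$ be the law under which
$$W=Z^1\qquad\text{and}\qquad B^\circ=Z^2-\int MW\,dt$$
are independent Brownian motions. Define
$$h_0(y)=\max_{\xi\in[0,\ell]^d}\Big(\xi\cdot y-\frac{1-\gamma}2|\xi|^2\Big),\qquad F=\exp\Big(\frac\gamma{1-\gamma}\int_0^1h_0(MW)\,dt\Big),\qquad\Lambda=\mathbb E^\circ F\ge1 .$$

### 6.2 Reduction

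**Lemma 6.1.** For every $\xi$ and $\nu$, we have $\mathbb E\,\mathcal U^g=(1+o(1))\,\mathbb E^\circ\mathcal U^g+o(1)$.

*Proof.* The drifts of $Z$ under the two laws differ by $-\delta(Z^1,2Z^2)-tAb_0$. Itô's formula evaluates the stochastic integral in Girsanov's density. With $Z_*=\sup|Z|$, this gives
$$\big|\log(d\mathbb P/d\mathbb P^\circ)\big|\le c\delta(d+Z_*^2).$$
The density is therefore $1+o(1)$ on $\{Z_*\le d^{20}\}$.

Hölder's inequality gives
$$\mathcal U^g\le2\Big(\sum_j\nu_jX^\xi(t_j)\Big)^\gamma\le2L_0^\gamma e^{c\ell\sqrt d\,Z_*}.$$
Here $L_0=\sum_j\nu_j\,\mathcal E(\int\xi^1dW+\int\xi^2dB^\circ)_{t_j}$ has $\mathbb P^\circ$-mean one. Also $\mathbb P^\circ(Z_*>y)\le e^{-y^2/c}$ for $y\ge c\sqrt d$. A second use of Hölder's inequality shows that $\{Z_*>d^{20}\}$ contributes $o(1)$ under either law. ∎

Given a step policy, define a law $\mathbb Q$ by the following simulation. At $t_j$, stop with probability $\kappa_j$. Until stopping, give $W$ the drift $\xi^1$; afterwards, give it no drift. Give $B^\circ$ the drift $\gamma\xi^2$ throughout.

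**Lemma 6.2.** Some admissible policy without consumption has $\mathbb E^\circ\mathcal U=\Lambda^{1-\gamma}$. For every step policy and every event $E$ determined by $W$,
$$\mathbb E^\circ\mathcal U\le2\,\mathbb Q(E)^\gamma\Lambda^{1-\gamma}+2\,\big(\mathbb E^\circ[F1_{E^c}]\big)^{1-\gamma}. \tag{6.1}$$

*Proof.* Put $\mathcal E^1=\mathcal E(\int\xi^1dW)$ and $\mathcal E^2=\mathcal E(\gamma\int\xi^2dB^\circ)$. Then
$$X^\xi(t)^\gamma\le(\mathcal E^1_t)^\gamma\,\mathcal E_t^2\exp\Big(\gamma\int_0^th_0(MW)\Big), \tag{6.2}$$
with equality when $\xi^2=\nabla h_0(MW)$.

By the Clark-Ocone formula, $F/\Lambda=\mathcal E(\int M\vartheta\,dW)_1$, where
$$\vartheta_t=\frac\gamma{1-\gamma}\,\frac{\mathbb E^\circ[F\int_t^1\nabla h_0(MW)\mid\mathcal F_t]}{\mathbb E^\circ[F\mid\mathcal F_t]}\in\Big[0,\frac{\gamma\ell}{1-\gamma}\Big]^d .$$
The policy $\xi=(M\vartheta,\nabla h_0(MW))$ is therefore admissible for large $d$. It has $X^\xi(1)^\gamma=\Lambda^{-\gamma}F\mathcal E_1^2$, whose mean is $\Lambda^{1-\gamma}$.

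For a step policy, let $\mathbb P'=\mathcal E_1^2\,\mathbb P^\circ$, under which $W$ remains a Brownian motion. The variable $L_1=\sum_j\nu_j\mathcal E^1_{t_j}$ equals $d\mathbb Q/d\mathbb P'$. Apply (6.2) to each term of (2.2) and change measure. Since $h_0\ge0$, Hölder's inequality gives
$$\mathbb E^\circ\mathcal U\le2\,\mathbb E'[F^{1-\gamma}L_1^\gamma].$$
Apply Hölder's inequality again, separately on $E$ and on $E^c$. ∎

For $\varphi:[0,1]\to[0,1]^d$, put
$$z(\varphi)=2\int_0^1\varphi(t)\sin(\theta t)\,dt,\qquad\bar z=\min(z,1)\ \text{coordinatewise},\qquad a(\varphi)=\bar z^\top\Theta\bar z .$$
Let $\varphi^W=\nabla h_0(MW)/\ell$, and from now on let $E=\{a(\varphi^W)>a^*-\frac12\}$.

**Lemma 6.3.** We have
$$\log\Lambda=\frac\gamma4d^{12}(a^*+o(1)),\qquad\log\mathbb E^\circ[F1_{E^c}]\le\frac\gamma4d^{12}\Big(a^*-\frac12+o(1)\Big).$$

*Proof.* Consider the centered Gaussian process $G_\varphi=\frac{\gamma\ell}{1-\gamma}\int_0^1\varphi\cdot MW\,dt$. Then
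$$\log F=\max_\varphi\Big(G_\varphi-\frac{\gamma\ell^2}2\|\varphi\|^2\Big),$$
and the maximum is attained at $\varphi^W$. Define $\mathcal R(\varphi)$ by
$$\frac12\operatorname{Var}G_\varphi-\frac{\gamma\ell^2}2\|\varphi\|^2=\frac{\gamma\ell^2}2\mathcal R(\varphi).$$
If $\mathcal C$ is the integral operator with kernel $\min(t,t')$, then
$$\mathcal R(\varphi)=\theta^2\langle\varphi,(I+\eta\Theta)\mathcal C\varphi\rangle-\|\varphi\|^2+O(\eta^2d^3).$$

The operator $\theta^2\mathcal C$ has eigenvalues $1,\frac19,\frac1{25},\dots$, and its first eigenfunction is $\sin\theta t$. Writing $\varphi=z\sin\theta t+\varphi^\perp$, we get
$$\mathcal R(\varphi)\le\frac\eta2z^\top\Theta z-\frac12\|\varphi^\perp\|^2+O(\eta^2d^3),$$
with equality up to the last term when $\varphi^\perp=0$. The indicator of a maximum independent set gives $\sup\mathcal R\ge\frac\eta2(a^*-o(1))$.

In general, $0\le z_i\le2/\theta$. Let $\lambda=\max_i(z_i-1)_+$, attained at $i$. For $1-t\le\lambda/5$, we have $z_i\sin\theta t-1\ge3\lambda/5$. Since $\varphi_i\le1$, it follows that $\|\varphi^\perp\|^2\ge\lambda^3/14$. Also $z^\top\Theta z\le a(\varphi)+cd^2\lambda$. Maximizing $c\eta d^2\lambda-\lambda^3/28$ over $\lambda$ gives
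$$\mathcal R(\varphi)\le\frac\eta2\big(a(\varphi)+c\eta^{1/2}d^3\big)=\frac\eta2\big(a(\varphi)+o(1)\big). \tag{6.3}$$

A single $\varphi$ gives $\log\Lambda\ge\frac{\gamma\ell^2}2\mathcal R(\varphi)$. For the upper bounds we use the Tsirelson-Vitale inequality [19]: every bounded centered Gaussian process satisfies
$$\mathbb E\exp\sup_\varphi\Big(G_\varphi-\frac12\operatorname{Var}G_\varphi\Big)\le\exp\mathbb E\sup_\varphi G_\varphi .$$
Here $\mathbb E^\circ\sup G_\varphi\le c\ell d=o(d^{12})$ and $\ell^2\eta=d^{12}$. Combine this inequality with (6.3), first over all $\varphi$ and then over those with $a(\varphi)\le a^*-\frac12$. ∎

**Theorem 6.4.** Let $\gamma\in(0,1)$ be rational, and let $0<\gamma_0<\gamma<\gamma'<1$. The markets of Section 6.1 have long-only position limits and a constant discount rate. They satisfy
$$N=n^{O(1)},\qquad k(\gamma')\le cn,\qquad k(\gamma_0)=0\ \text{ for large }n .$$
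Under the randomized exponential time hypothesis, there is $c_0>0$ such that neither of the following is possible on this family in randomized time $2^{c_0n}$:

(a) estimating $V$ within a factor $e^n$, with probability at least $2/3$;

(b) computing, from the prices observed at its dates, the decisions of a step policy with $J\ge2^{-c_0n}V$.

In particular, neither task is possible in time $2^{o(k(\gamma'))}\exp(\log^{O(1)}N)$.

*Proof.* Lemma 3.2 with $A_0=0$ gives $k(\gamma')\le cn$. For $k(\gamma_0)$, we use $|v-w|^2-\gamma|v|^2\ge-\frac\gamma{1-\gamma}|w|^2$ and $\|y^1\|\le\|\dot y^1\|/\theta$. These give
$$I_\gamma(y)\ge(1-\gamma)\|\dot y^1\|^2-\frac\gamma{1-\gamma}\|My^1\|^2-o(1)\|\dot y\|^2\ge-o(1)\|\dot y\|^2 .$$
Hence $I_{\gamma_0}=I_\gamma+(\gamma-\gamma_0)\|\dot y\|^2$ is positive definite for large $n$.

By Theorem 5.3, step policies approach $V$. Lemmas 6.1 and 6.2 therefore show that $V$ is within a constant factor of $\Lambda^{1-\gamma}$. By Lemma 6.3, an estimate as in (a) determines the integer $a^*$. This proves (a).

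Now take a policy as in (b). By Lemma 6.3, $\mathbb E^\circ[F1_{E^c}]\le e^{-d^{11}}\Lambda$ and $\Lambda\ge e^{d^{11}}$ for large $d$. Lemma 6.1 and (6.1) then give $\mathbb Q(E)\ge2^{-c_0n/\gamma}/c$.

We can simulate $\mathbb Q$ by running the policy on simulated prices. Each transition is Gaussian with explicit parameters. The finitely many bits that the policy reads can thus be generated with polynomial overhead and total variation error at most $e^{-d}$.

The drift of $W$ is polynomially bounded. A Riemann sum with polynomially many points therefore gives $z(\varphi^W)$ within $d^{-3}$, except with probability $e^{-d}$. On $E$, the computed vector satisfies $\bar z^\top\Theta\bar z>a^*-1$, so rounding yields a maximum independent set.

Repeating the simulation $O(2^{c_0n/\gamma})$ times finds such a set in time $2^{O(c_0d)}$. For small $c_0$, this contradicts the hypothesis. ∎

**Remark 6.5.** Since $k(\gamma_0)=0$ in these markets, counting poles at any fixed exponent below $\gamma$ cannot give a bound like that of Theorem 5.3, under the same hypothesis.

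## 7 Conclusions

We studied the portfolio-consumption model of [5] under a compact convex portfolio constraint, with $0<\gamma<1$ and a convex quadratic discount rate. The problem can be solved to relative accuracy $\varepsilon$ in $\exp(O((k+1)\log^2N))$ operations, where $k$ counts the poles of the unconstrained Riccati solution at any fixed larger exponent below one. The guarantee compares the computed policy with all admissible continuous-time policies. Under the randomized exponential time hypothesis, exponential dependence on $k$ is necessary in the worst case, both for the value and for the policy.

These are complexity bounds, and their constants are too large to suggest a practical implementation. The upper bound counts real operations, while the lower bound counts bit operations. We do not know whether $\log^2N$ can be replaced by $\log N$, or whether one can take $\gamma'=\gamma$. Negative exponents, indefinite $\varrho$ and unbounded constraint sets are not covered.

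## References

[1] R. C. Merton. Optimum consumption and portfolio rules in a continuous-time model. *J. Econom. Theory* 3, 1971.

[2] T. S. Kim and E. Omberg. Dynamic nonmyopic portfolio behavior. *Rev. Financ. Stud.* 9, 1996.

[3] F. E. Benth and K. H. Karlsen. A note on Merton's portfolio selection problem for the Schwartz mean-reversion model. *Stoch. Anal. Appl.* 23, 2005.

[4] E. Boguslavskaya, M. Boguslavsky and D. Muravey. Trading multiple mean reversion. arXiv:2009.09816, 2020.

[5] Z. Zhong and H. Song. Computational methods and verification theorem for portfolio-consumption optimization under exponential O-U dynamics. arXiv:2508.06491, 2025.

[6] J. Cvitanić and I. Karatzas. Convex duality in constrained portfolio optimization. *Ann. Appl. Probab.* 2, 1992.

[7] J. Jeon, J. Huh, H. K. Koo and B. H. Lim. Scalable Pontryagin-guided adjoint-to-control recovery for constrained dynamic portfolio choice. arXiv:2608.15667, 2026.

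[8] M. Hutzenthaler, A. Jentzen and T. Kruse. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. arXiv:1912.02571, 2019.

[9] M. Hutzenthaler and T. A. Nguyen. Full history recursive multilevel Picard approximations suffer from the curse of dimensionality for the Hamilton-Jacobi-Bellman equation of a stochastic control problem. arXiv:2506.23969, 2025.

[10] T. Beretti, T. Do, A. Fernández-Hernández, A. Jentzen and B. Kuckuck. Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality. arXiv:2612.44687, 2026.

[11] F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.

[12] A. Galanis, A. Kalavasis and A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645, 2024.

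[13] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82, 1989.

[14] D. A. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[15] W. H. Fleming and S. J. Sheu. Risk-sensitive control and an optimal investment model. *Math. Finance* 10, 2000.

[16] H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, Springer, 1986.

[17] M. R. Hestenes. Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. *Pacific J. Math.* 1, 1951.

[18] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19, 2009.

[19] R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24, 1996.

[20] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.
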